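# The Distribution Sampled by the Derivative-Free Adaptive-Variance Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-free sampler of Engquist, Ren and Yang is a Gaussian random walk on the torus whose variance is proportional to the reciprocal of the Gibbs density $\pi_G\propto e^{-F/\varepsilon}$. Its continuous-time limit preserves $\pi_G$ and is not slowed by energy barriers. We determine the low-temperature invariant distribution of the algorithm itself. For nondegenerate minima and every step size that is not exponentially small, it is asymptotic in total variation to the law proportional to $e^{-F/\varepsilon}/\Delta F$. The modes therefore receive the wrong weights in general, and refining the step does not change them. For step size $e^{-E/\varepsilon}$, the factor $1/\Delta F$ is replaced by the torsion function of $\{F<E\}$, so the bias can persist until $E$ reaches the full oscillation of $F$. We then give another variance function that makes the same iteration accurate for every $C^2$ potential. For isolated nondegenerate minima in dimension $d\ge2$, it takes $\varepsilon^{1-d/2}$ steps up to logarithms, and no rule for choosing the variances does better.

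## 1 Introduction

Sampling a multimodal distribution has two parts: finding the modes, and giving each its correct weight. The overdamped Langevin dynamics eventually does both, but its transitions between modes take a time exponential in the inverse temperature.

One remedy is to increase the diffusion coefficient where the target density is small. Roberts and Stramer [1] used negative powers of the density, and Bertazzi and Vasdekis [2] developed a general theory of such time changes. Lelièvre, Pavliotis, Robin, Santet and Stoltz [3] showed that the reciprocal of the density maximizes the spectral gap in a one-dimensional homogenized limit. Following their work on optimization [4], Engquist, Ren and Yang [5] used this coefficient to build a sampler with no drift, no derivatives and no rejection step. For its continuous-time limit in one dimension, they computed a transition time of order $1/\varepsilon$ between equally deep wells.

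These results do not cover the discrete algorithm at low temperature. The theory of the Euler–Maruyama scheme [6, 7, 8] shows that the bias vanishes with the step size when the coefficients are fixed. Here, however, the diffusion coefficient is exponentially large in $1/\varepsilon$. In the two-dimensional experiment of [5] it varies by a factor $e^{80}$ while the step size is $10^{-4}$, and yet the experiment succeeds. Baptista and Zahm [9] observe that Euler steps of this kind explode between modes, and both [3] and [9] use a Metropolis correction. To our knowledge, the distribution sampled by the unadjusted algorithm has not been identified.

Let $F$ be a smooth nonconstant function on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with minimum $0$ and maximum $F_{\max}$. The target is
$$
\pi_G(x)=Z_G^{-1}e^{-F(x)/\varepsilon},\qquad Z_G=\int_{\mathbb T^d}e^{-F/\varepsilon}\,dx .
$$
We study the iteration
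$$
X_{n+1}=X_n+\sqrt{2a(X_n)}\,\xi_n \pmod{\mathbb Z^d},\tag{1}
$$
where the $\xi_n$ are independent standard Gaussian vectors. The algorithm of [5] with step size $\eta$ is the case
$$
a(x)=\frac{\eta\,\varepsilon}{\pi_G(x)}.\tag{2}
$$

Our main result, Theorem 4, identifies its invariant distribution $\rho$ as $\varepsilon\to0$. Let $T_E$ be the torsion function of a sublevel set:
$$
-\Delta T_E=1\ \text{ in }\{F<E\},\qquad T_E=0\ \text{ elsewhere}.
$$
Under the nondegeneracy conditions of Section 3, and up to a vanishing error in total variation,
$$
\rho\ \propto\
\begin{cases}
\pi_G/\Delta F, & \eta=e^{-o(1/\varepsilon)},\\[2pt]
T_E\,\pi_G, & \eta=e^{-E/\varepsilon},\quad 0<E<F_{\max},\\[2pt]
\pi_G, & \eta=e^{-E/\varepsilon},\quad E>F_{\max}.
\end{cases}
$$
The first line includes all fixed and all polynomially small step sizes. With such steps the algorithm equilibrates in polynomially many iterations, to a law that is asymptotically independent of the step size. That law is correct when the modes are congruent, as in the experiments of [5]. In general its distance from $\pi_G$ can be arbitrarily close to one. In Section 5 we give potentials, one of them with no barrier at all, for which accurate sampling by (1)–(2) takes at least $e^{(F_{\max}-o(1))/\varepsilon}$ iterations.

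Our second result is that a different function of $F$ in place of (2) removes the bias (Theorem 6). For isolated nondegenerate minima and $d\ge2$, the cost is $\varepsilon^{1-d/2}$ up to logarithms, whatever the barriers. This order is optimal among all iterations of the form (1), even if the variance may depend on the whole past (Theorem 7). A Metropolis correction cannot reach it when there are several global minimizers (Proposition 8).

Section 2 interprets (1) as Brownian motion observed at stopping times. Section 3 determines the invariant distribution, and Section 4 treats the number of iterations. Section 5 works out two examples, and Section 6 concludes. The geometric estimates are proved in Appendix A.

## 2 Adaptive Variance as Sampled Brownian Motion

Let $B_t$ be Brownian motion on $\mathbb T^d$ with generator $\Delta$, semigroup $P_t$ and kernel $p_t$. We use the usual two-sided Gaussian bounds on $p_t$ for bounded $t$, and the bounds $p_t\ge c$ and $|p_t-1|\le Ce^{-t}$ for $t\ge1$. Balls are denoted by $\mathcal B(x,r)$, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. The constants $c,C>0$ may change from line to line and never depend on $\varepsilon$ or $\eta$.

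For continuous $a>0$, a step of (1) from $x$ runs $B$ for time $a(x)$. Thus $X_n=B_{t_n}$ with $t_{n+1}=t_n+a(B_{t_n})$. Define
$$
K(x,\cdot)=p_{a(x)}(x,\cdot),\qquad
\bar K(x,\cdot)=\frac1{a(x)}\int_0^{a(x)}p_t(x,\cdot)\,dt,\qquad
Ug=\int_0^1P_tg\,dt .
$$
The kernel $\bar K$ is a step whose variance is multiplied by an independent uniform number in $[0,1]$. The density of $K$ is bounded below, so $K$ has a unique invariant law $\rho$, and $X_n$ converges to it. Put $\bar\rho=\rho\bar K$.

When $a$ changes little during a step, the chain samples the density proportional to $1/a$. The following lemma uses the Poisson equation, as in [7]. Its bound does not involve $\max a/\min a$.

**Lemma 1.** *Let $w=1/a$ and $\theta=\sup_x\sup_{t\le a(x)}\mathbb E_x|w(B_t)/w(x)-1|$. For every initial law $\rho_0$,*
$$
\Big\|\frac1N\sum_{n<N}\rho_0K^n\bar K-\frac{w}{\int w}\Big\|\le\theta+\frac{C\|Uw\|_\infty}{N},
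$$
*where $C$ depends only on $d$. In particular, $\|\bar\rho-w/\int w\|\le\theta$.*

*Proof.* Given a set $A$, let $\varphi=\mathbf 1_A-\int_Aw/\int w$ and $u=\int_0^\infty P_t(\varphi w)\,dt$. Since $\int\varphi w=0$ and $|\varphi|\le1$, we have $|u|\le\|Uw\|_\infty+C\int w\le C\|Uw\|_\infty$. Moreover,
$$
u(x)-Ku(x)=\frac1{a(x)}\int_0^{a(x)}\mathbb E_x\Big[\varphi(B_t)\frac{w(B_t)}{w(x)}\Big]dt,
$$
which differs from $\bar K\varphi(x)$ by at most $\theta$. Integrate against $\rho_0K^n$ and sum over $n<N$. For the last claim, take $\rho_0=\rho$ and let $N\to\infty$. ∎

The next identity needs no such condition. Let $\Omega\ne\mathbb T^d$ be open with smooth boundary, and put
$$
\tau=\inf\{t\ge0:B_t\notin\Omega\},\qquad G_\Omega g(x)=\mathbb E_x\int_0^\tau g(B_t)\,dt .
$$
In Sections 2 and 3.1, $\mathbb P$ and $\mathbb E$ without a subscript refer to $B_0\sim\rho$, and $a_0=a(B_0)$. Then $(B_0,B_{a_0})$ is one step of the stationary chain.

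**Lemma 2.** *For bounded $g$ and $u=G_\Omega g$,*
$$
\mathbb E\int_0^{a_0\wedge\tau}g(B_t)\,dt=\mathbb E\big[P_{a_0-\tau}u(B_\tau);\ \tau\le a_0\big].
$$

*Proof.* The Markov property at time $a_0$ gives
$$
\mathbb Eu(B_0)=\mathbb E\int_0^{a_0\wedge\tau}g(B_t)\,dt+\mathbb E[u(B_{a_0});\tau>a_0].
$$
By stationarity the left side equals $\mathbb Eu(B_{a_0})$. Subtract the last term and apply the strong Markov property at $\tau$. ∎

**Lemma 3.** *Consider a sequence of functions $a$, with invariant laws $\rho$. Suppose that, for each fixed $b$,*
$$
\operatorname{osc}_b(x):=\sup_{|y-x|\le b\sqrt{a(x)}}|\log a(y)-\log a(x)|
$$
*tends to zero in $\rho$-probability. Then $\|\rho-\bar\rho\|\to0$.*

*Proof.* Two centered isotropic Gaussians whose variances have ratio $e^y$ are at distance at most $C|y|$. Fix $n$ and $b$. Starting from $x$, couple $n$ full steps and one partial step with those of the walk whose steps have the constant duration $a(x)$. The coupling fails with probability at most $Cn\operatorname{osc}_b(x)+Cn/b^2$. The second term bounds the probability that this walk leaves $\mathcal B(x,b\sqrt{a(x)})$.

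For the walk with constant duration, the partial step changes the law by at most $C/n$. Since $\rho=\rho K^n$ and $\bar\rho=\rho K^n\bar K$, we obtain $\limsup\|\rho-\bar\rho\|\le C/n+Cn/b^2$. Now let $b=n\to\infty$. ∎

## 3 Invariant Distribution Comparison

In this section $a$ is given by (2). We call the minima of $F$ *nondegenerate* if $\mathcal M=\{F=0\}$ is a finite disjoint union of closed connected submanifolds, along which the Hessian is positive definite in the normal directions. Let $m\ge1$ be the least codimension of these submanifolds. For isolated minima, $m=d$.

Under this condition, $F$ is comparable to $\operatorname{dist}(\cdot,\mathcal M)^2$. Near $\mathcal M$ we also have $|\nabla F|\ge c\sqrt F$ and $\Delta F\ge c$. Integration in tubular coordinates gives
$$
Z_G\asymp\varepsilon^{m/2},\qquad
\int_{\mathcal B(x,r)}e^{-F/s^2}\,dy\le Cs^mr^{d-m}\quad(0<s\le r).\tag{3}
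$$
Without nondegeneracy we still have $c\,\varepsilon^{d/2}\le Z_G\le1$.

### 3.1 Invariant distribution of the derivative-free algorithm

For a continuous $q\ge0$ that is positive on $\mathcal M$, write $\pi_G^q=q\pi_G/\int q\,d\pi_G$. As $\varepsilon\to0$, only the values of $q$ on $\mathcal M$ matter.

**Theorem 4.** *Let $\varepsilon\to0$, and let the step sizes $\eta=\eta(\varepsilon)\in(0,1]$ satisfy $\varepsilon\log(1/\eta)\to E_*\in[0,\infty]$. The invariant law of (1)–(2) satisfies*
$$
\|\rho-\pi_G^q\|\to0
$$
*in each of the following cases:*

*(a) $E_*=0$, the minima are nondegenerate, and $q=1/\Delta F$ near $\mathcal M$;*

*(b) $E_*\in(0,F_{\max})$ is a regular value of $F$, and $q=T_{E_*}$;*

*(c) $E_*>F_{\max}$, and $q=1$.*

The idea is as follows. Below a certain energy $E$ the chain follows its Brownian path closely. Well above $E$, one step wraps around the torus and restarts the chain uniformly. Brownian motion with uniform restarts at a boundary has invariant density proportional to the torsion function; see [10] for such processes.

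The difficulty is the layer between these regions. There the step lengths can grow like a tower of exponentials, a mechanism related to the divergence of Euler's method in [11], and one step can carry the chain back to the bottom of a well. We show that such returns are negligible.

*Proof.* In case (c), $a\le e^{-c/\varepsilon}$ and $|\nabla\log a|\le C/\varepsilon$, so Lemmas 1 and 3 give the result.

We treat (a) and (b) together, for small $\varepsilon$. In case (b) we set $m=d$ and replace $q$ by $q/E_*$, which does not change $\pi_G^q$.

**Step 0: scales.** Define $L>0$ by $Le^L=1/(\eta Z_G)$, and put
$$
E=\varepsilon L,\qquad R=\sqrt E,\qquad \ell=\frac RL,\qquad v=R^m,\qquad \zeta=\frac{F-E}{\varepsilon}.
$$
Then $L\to\infty$, $E\to E_*$, and
$$
a=\ell^2e^{\zeta}=R^2e^{\zeta-2\log L}.
$$
Divide the torus into the wells, the layer and the exterior:
$$
\Omega=\{\zeta<0\},\qquad\Lambda=\{0\le\zeta<6\log L\},\qquad\Gamma=\{\zeta\ge6\log L\}.
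$$
Let $\kappa=\rho(a\ge R^2)$, so that $\rho(\Gamma)\le\kappa$. For $g\ge0$, put
$$
[g]=\sup_x\sup_{r\ge R}\,r^{m-d}\int_{\mathcal B(x,r)}g .
$$
The following estimates concern only $F$ and Brownian motion. They are proved in Appendix A.

- **(A1)** If $F(z)\le2E$ and $t=s^2\ell^2$, then $|\zeta(z+\sqrt{2t}\,\xi)-\zeta(z)|\le C(s|\xi|+s^2|\xi|^2/L)$.
- **(A2)** If $z\in\Lambda$ and $t=s^2\ell^2$, then $\mathbb P_z\big(\zeta(B_t)\ge\min\{\zeta(z)+s,\,6\log L\}\big)\ge c$.
- **(A3)** $[\pi_G]\le C$ and $[e^{-F/E}]\le Cv$. For $g\ge0$ and $t\ge R^2$, we have $\int g\le C[g]$ and $|P_tg-\int g|\le C[g]v^{-1}R/\sqrt t$.
- **(A4)** For $0\le j\le6\log L$, the band $S_j=\{j\le\zeta<j+1\}$ has volume at most $Cv/L$, and $P_t\mathbf 1_{S_j}\le C(\ell/\sqrt t+1/L)$.
- **(A5)** $T_E\le CR^2$ and $\int|T_E/E-q|\,d\pi_G\to0$. Also $\pi_G(F\ge\gamma E)\to0$ for each $\gamma>0$.
- **(A6)** The function $u=G_\Omega\pi_G$ satisfies $[u]\le CR^2$, and $P_tu(z)\le CRv^{-1}\sqrt t$ for $z\notin\Omega$ and $t\le R^2$.

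**Step 1: the flux into the exterior.** Let $\psi=(R^2/a)^{1/4}\mathbf 1_\Gamma$. Then $\psi\le1/L$, and $\psi\le e^{-\zeta/8}$ on $\Gamma$. Since $F/E=1+\zeta/L$, it follows that
$$
\mathbf 1_{\Gamma^c}+\psi\le Ce^{-F/E}.\tag{4}
$$
By (A3), $Ke^{-F/E}\le C(v+\psi^2)$ on $\Gamma$.

Put $\Phi=\mathbb P(B_0\notin\Gamma,\,B_{a_0}\in\Gamma)$ and $\Psi=\int\psi\,d\rho$. Stationarity gives
$$
\Phi=\int_\Gamma K\mathbf 1_{\Gamma^c}\,d\rho,\qquad
\Psi=\int K\psi\,d\rho\le\frac\Phi L+\int_\Gamma K\psi\,d\rho .
$$
Adding these and using (4), we get $\Phi+\Psi\le\Phi/L+Cv\kappa+C\Psi/L$. Hence
$$
\Phi\le Cv\kappa,\qquad\int\psi^2\,d\rho\le Cv\kappa/L.\tag{5}
$$

**Step 2: the mass of the layer.** By (A2), with probability at least $c$ a step from $\Lambda$ either enters $\Gamma$ or raises $\zeta$ by at least $e^{\zeta/2}$. The map $y\mapsto y+e^{y/2}$ is increasing, and it exceeds $y^2$ for $y\ge9$. Its iterates from $0$ therefore pass $6\log L$ within $n_L\le C\log\log\log L$ steps.

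So the chain enters $\Gamma$ from any point of $\Lambda$ within $n_L$ steps, with probability at least $c^{n_L}$. In stationarity each step is an entrance with probability $\Phi$, whence $c^{n_L}\rho(\Lambda)\le n_L\Phi$.

Applying (A2) at time $\tau$ also gives
$$
c\,\mathbb P(B_0\in\Omega,\,\tau\le a_0)\le\mathbb P(B_0\in\Omega,\,B_{a_0}\notin\Omega)\le\rho(\Lambda)+\Phi .
$$
With (5), these bounds yield
$$
Q:=\mathbb P(B_0\notin\Gamma,\ \tau\le a_0)\le(\log\log L)^C\,v\kappa.\tag{6}
$$

**Step 3: steps as long as a well is wide are rare.** Let $\omega(t)=\min\{\sqrt t/R,\,R/\sqrt t\}$. We claim that
$$
\mathbb E[\omega(a_0-\tau);\ \tau\le a_0]=o(v\kappa).\tag{7}
$$
Starting points in $\Omega$ have $a_0\le\ell^2$ and contribute at most $Q/L$. Those in $\Gamma$ contribute $\int\psi^2d\rho$. Both amounts are $o(v\kappa)$. The remaining contribution is $\int\chi\,d\rho$, where
$$
\chi=\omega(a)\mathbf 1_\Lambda=e^{-|\zeta-2\log L|/2}\,\mathbf 1_\Lambda .
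$$
Summing (A4) over the bands gives
$$
\int\chi\,dx\le Cv/L,\qquad P_t\chi\le C(\ell/\sqrt t+1/L).\tag{8}
$$
Since $\chi$ vanishes on $\Omega$, stationarity and the strong Markov property give
$$
\int\chi\,d\rho=\mathbb E[P_{a_0-\tau}\chi(B_\tau);\ \tau\le a_0].
$$
By (4), $[\chi]\le Cv$. Thus (A3) and (8) give $K\chi\le C(v/L+\psi^2)$ on $\Gamma$, and the event $B_0\in\Gamma$ contributes at most $Cv\kappa/L$.

If $B_0\notin\Gamma$, write $z=B_\tau\in\Lambda$ and $t=a_0-\tau$. There are two cases.

- If $t\ge\ell^2\log L$, then $P_t\chi(z)\le C/\sqrt{\log L}$ by (8).
- If $t<\ell^2\log L$, then $\zeta(z)\le\log\log L$, because either $z\in\partial\Omega$ or $t=\ell^2e^{\zeta(z)}$. By (A1) and Markov's inequality, $\mathbb P_z(\zeta(B_t)\ge\log L)\le C/\sqrt{\log L}$. Since $\chi\le L^{-1/2}$ on $\{\zeta<\log L\}$, again $P_t\chi(z)\le C/\sqrt{\log L}$.

Therefore $\int\chi\,d\rho\le CQ/\sqrt{\log L}+Cv\kappa/L$, and (6) proves (7).

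**Step 4: the torsion function.** For $0\le\varphi\le1$, let $u_\varphi=G_\Omega(\varphi\pi_G)$. The symmetry of the Green function gives $\int u_\varphi=\int\varphi T_E\,d\pi_G$. Since $0\le u_\varphi\le u$, (A3) and (A6) imply that, for $z\notin\Omega$ and $t\ge0$,
$$
\Big|P_tu_\varphi(z)-\mathbf 1_{\{t\ge R^2\}}\int\varphi T_E\,d\pi_G\Big|\le CR^2v^{-1}\omega(t).
$$
The event $\{a_0-\tau\ge R^2\}$ equals $\{a_0\ge R^2\}$, which has probability $\kappa$. Insert the last bound in Lemma 2, and use (7), (A5) and $\pi_G=\eta\varepsilon/a$. Uniformly in $\varphi$,
$$
\mu(\varphi):=\mathbb E\int_0^{a_0\wedge\tau}\frac{\varphi(B_t)}{a(B_t)}\,dt
=\beta\Big(\int\varphi q\,d\pi_G+o(1)\Big),\qquad\beta=\frac{\kappa L}{\eta}.\tag{9}
$$

**Step 5: from $\mu$ to $\rho$.** Let $V$ be independent and uniform on $[0,1]$. Then $Y=B_{Va_0}$ has law $\bar\rho$, and
$$
\mu(\varphi)=\mathbb E\big[e^{\zeta(B_0)-\zeta(Y)}\varphi(Y);\ Va_0<\tau\big].
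$$
By (A1) and the inequality $e^{sy}-1\le s(e^y-1)$ for $0\le s\le1$,
$$
\mathbb E_x\big(e^{|\zeta(Y)-\zeta(x)|}-1\big)\le Ce^{\zeta(x)/2},\qquad x\in\Omega.\tag{10}
$$
Hence $\mu(1)\le C$. By (9), $\beta\le C$, and so $\kappa\le C/L$. It follows from (6) that $\mathbb P(\tau\le a_0)\le Q+\kappa\to0$. In particular, $\rho(\Omega)\to1$.

By (10) there is a constant $C_1$ such that $|\zeta(Y)-\zeta(x)|\le C_1$ with probability at least $1/2$, for every $x\in\Omega$. Thus
$$
\mu(F\ge E/4)\ge e^{-C_1}\Big(\tfrac12\,\rho(E/2\le F<E)-\mathbb P(\tau\le a_0)\Big).
$$
The left side tends to zero by (9) and (A5). Consequently $\rho(\zeta<-L/2)\to1$.

Now (10) gives $\|\mu-\bar\rho\|\to0$. Taking $\varphi=1$ in (9) shows that $\beta\int q\,d\pi_G\to1$, so $\|\bar\rho-\pi_G^q\|\to0$. Finally, (A1) shows that $\operatorname{osc}_b\to0$ uniformly on $\{\zeta<-L/2\}$. Lemma 3 completes the proof. ∎

### 3.2 Convergence to the invariant distribution

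The biased law is not merely a feature of very long runs.

**Theorem 5.** *In case (a) of Theorem 4, for small $\varepsilon$ and every initial law $\rho_0$,*
$$
\Big\|\frac1N\sum_{n<N}\rho_0K^n-\rho\Big\|\le\frac{C\log^2(1/(\eta\varepsilon))}{N\eta\,\varepsilon^{m/2}} .
$$

*Proof.* We follow the chain through the three regions.

From $\Omega$, (A5) shows that Brownian motion reaches $\partial\Omega$ within time $CR^2$ with probability at least $1/2$. Each step lasts at least $\eta\varepsilon Z_G$, so this takes at most $CL/(\eta Z_G)$ steps. By (A2), the step in progress ends outside $\Omega$ with probability at least $c$.

From $\Lambda$, the chain reaches $\Gamma$ within $n_L$ steps with probability at least $c^{n_L}$.

From $\Gamma$, we have $Ke^{-F/E}\le C(v+L^{-2})\to0$, so the next point has $F\ge4E$ with probability at least $1/2$. At such a point $a\ge\varepsilon e^{3L}/L\ge1$, since $Le^L\ge c\,\varepsilon^{-1/2}$. Where $a\ge1$, the kernel $K$ contains the uniform law as a component of weight $c$.

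Let $\sigma$ be the first time this component is used. Repeating the attempt above gives, from any initial law,
$$
\mathbb E\sigma\le(\log\log L)^C\frac{L}{\eta Z_G}\le\frac{L^2}{\eta Z_G}.
$$
For $0\le\varphi\le1$, the sums $\sum_{n<N}\varphi(X_n)$ and $\sum_{n<N}\varphi(X_{\sigma+n})$ differ by at most $\sigma$. The mean of the second does not depend on the initial law. Compare the initial laws $\rho_0$ and $\rho$, and use (3). ∎

### 3.3 Comparisons with the Gibbs distribution

1. Suppose the global minimizers are isolated, with Hessians $H_i\succ0$. By Laplace's method, the limiting weights of the modes in case (a) are proportional to
$$
\frac1{\sqrt{\det H_i}}\quad\text{under }\pi_G,\qquad\qquad
\frac1{\sqrt{\det H_i}\ \operatorname{tr}H_i}\quad\text{under }\rho .
$$

2. The error can be almost total. Take two minimizers in the plane with $H_1=\operatorname{diag}(s^2,s^{-4})$ and $H_2=I$, where $s$ is large. The Gibbs weights are in the ratio $s:1$. Those of the algorithm are in a ratio less than $2:s$.

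3. The step sizes $\eta$, $\eta/2$ and $\eta^2$ have the same limit in case (a). Agreement between runs with different step sizes therefore does not show that the weights are correct.

4. If $\Delta F$ is constant on $\mathcal M$, case (a) proves that the algorithm is asymptotically correct with a fixed step size. This covers the sixteen-mode potential of [5], whose wells are translates of one another.

5. Theorem 4 is asymptotic for fixed $F$ and $d$. The relative error in Step 3 is bounded only by $(\log\log L)^C/\sqrt{\log L}$, so we make no quantitative claim at moderate temperatures.

## 4 Number of Iterations

The bias comes from steps that are long compared with the distance to a well. We now limit the step length to a small multiple of $\sqrt{F+\varepsilon}$. This is the principle of Muller's walk on spheres [12], with the value of $F$ serving as a lower bound on the distance. As in umbrella sampling [13], the price is a small amount of extra mass between the modes.

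### 4.1 A consistent variance

Let $\varepsilon,\delta\in(0,1/2)$ and $h=1/(F+\varepsilon)$. Let $b\ge1$ be any upper bound on $Z_G^{-1}\int h$, and put $\lambda=\log(b/(\varepsilon\delta))$. Define
$$
\frac1{a(x)}=A\Big(\frac1{F(x)+\varepsilon}+\frac b\delta\,e^{-F(x)/\varepsilon}\Big),\qquad A=\frac{C_0\lambda^3}{\delta^2}.\tag{11}
$$
The sampler chooses $n$ uniformly from $\{0,\dots,N-1\}$, makes $n$ steps of (1), and ends with one step of $\bar K$. Each step uses one value of $F$. The rule uses the normalization $\min F=0$, so the minimum value must be known.

**Theorem 6.** *Let $F\in C^2(\mathbb T^d)$ have minimum $0$. There are constants $C_0$ and $C$, depending only on $d$ and $\|\nabla^2F\|_\infty$, such that the output is within $3\delta$ of $\pi_G$, from every initial law, whenever*
$$
N\ge C\lambda^3\delta^{-4}\big(\|Uh\|_\infty+b\,\|Ue^{-F/\varepsilon}\|_\infty\big).
$$
*If the minima are nondegenerate and $m\ge2$, then, with constants depending on $F$, one may take $b=C\varepsilon^{-m/2}\log(1/\varepsilon)$ and*
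$$
N=\big\lceil C\delta^{-4}\,\varepsilon^{1-m/2}\log^5(1/(\varepsilon\delta))\big\rceil .
$$

*Proof.* Let $w=1/a$. The density $w/\int w$ is a mixture of $\pi_G$ and $h/\int h$, in which the latter has weight at most $\delta$. By Lemma 1, the first claim follows once we show that $\theta\le\delta$.

Write $B_t=x+\sqrt{2t}\,\xi$ with $t\le a(x)\le(F(x)+\varepsilon)/A$. We have $\max w/\min w\le Ce^\lambda$ and $e^{-\lambda}\le\delta$. For a large constant $C_1$, the event $|\xi|>C_1\sqrt\lambda$ therefore contributes at most $\delta/2$ to $\theta$.

Since $F\ge0$ has a bounded Hessian, $|\nabla F|\le C\sqrt F$, and $\sqrt{F+\varepsilon}$ is $C$-Lipschitz. On the complementary event this gives
$$
|F(B_t)-F(x)|\le\gamma\,(F(x)+\varepsilon),\qquad\gamma=C\sqrt{\lambda/A}=\frac{C\delta}{\lambda\sqrt{C_0}} .
$$
Thus $h$ changes by a factor $1+O(\gamma)$. For the second term in (11), fix a large constant $C_2$.

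- If $F(x)\le C_2\lambda\varepsilon$, this term changes by a factor $1+O(C_2\lambda\gamma)$.
- Otherwise $F\ge C_2\lambda\varepsilon/2$ at both points, and there $be^{-F/\varepsilon}/\delta\le e^{\lambda-C_2\lambda/2}\le\frac\delta4\min h$.

Taking $C_0$ large gives $|w(B_t)/w(x)-1|\le\delta/2$ on this event. Hence $\theta\le\delta$.

For the second claim, (3) and the Gaussian bound give $P_te^{-F/s}\le Cs/(s+t)$ for $s,t\le1$, because $m\ge2$. So $Ue^{-F/s}\le Cs\log(1+1/s)$. Moreover,
$$
h\le C\int_\varepsilon^1e^{-F/s}\,\frac{ds}{s^2}.
$$
It follows that $\int h\le C\log(1/\varepsilon)$ and $Uh\le C\log^2(1/\varepsilon)$. Substitute these bounds in the first claim. ∎

In particular, isolated nondegenerate minima in two dimensions need only polylogarithmically many steps.

### 4.2 A lower bound for all variances

Now consider $X_{n+1}=X_n+\sqrt{2a_n}\,\xi_n$, where $a_n\ge0$ may depend on all of $F$, on the past and on auxiliary randomness. We require only that $\xi_n$ be independent of everything chosen before it.

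**Theorem 7.** *Let $F\in C^2(\mathbb T^d)$, let $X_0$ be uniform, and let $N$ be a finite stopping time such that the law of $X_N$ is within $1/4$ of $\pi_G$. If $M$ is a median of $\pi_G(X)$ for $X\sim\pi_G$, then*
$$
1+\mathbb EN\ \ge\ \frac{M}{8(1+\log d)\,(1+\|\Delta F\|_\infty/\varepsilon)} .
$$
*For nondegenerate minima this gives $1+\mathbb EN\ge c\,\varepsilon^{1-m/2}$.*

*Proof.* Let $t_0=1+\log d$. The one-dimensional heat kernel differs from $1$ by at most $3e^{-39t}$ when $t\ge1$. Hence $|p_t-1|\le e^{-t}$ for $t\ge t_0$. The potential $u=\int_0^\infty(P_s\pi_G-1)\,ds$ is bounded, has mean zero, and satisfies
$$
u\ge U\pi_G-2t_0,\qquad P_tu-u=\int_0^t(1-P_s\pi_G)\,ds\le2t_0\quad(t\ge0).
$$
Thus $u(X_n)-2t_0n$ is a supermartingale for every choice of variances. Optional stopping gives $\mathbb E\,U\pi_G(X_N)\le2t_0(1+\mathbb EN)$.

Put $\alpha=\|\Delta F\|_\infty/\varepsilon$. Jensen's inequality gives $P_s\pi_G\ge e^{-\alpha s}\pi_G$, so $U\pi_G\ge\pi_G/(1+\alpha)$. Since $\pi_G(X_N)\ge M$ with probability at least $1/4$, the first claim follows.

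For nondegenerate minima, (3) gives $\int e^{F/(2\varepsilon)}d\pi_G\le C$. Hence $M\ge c/Z_G\ge c\,\varepsilon^{-m/2}$. ∎

The bound also applies in high dimension. If $F(x)=\sum_iF_1(x_i)$ with $F_1$ nonconstant and $\varepsilon$ fixed, the law of large numbers gives $M\ge e^{cd}$ for large $d$. Every algorithm of this form then needs exponentially many steps, even though the target is a product measure.

### 4.3 Cost comparison

A Metropolis correction also removes the bias, but it loses the factor $\varepsilon$ gained in Theorem 6.

**Proposition 8.** *Suppose the minima are nondegenerate and $\mathcal M$ has at least two components of codimension $m$. For every measurable $a>0$, the Metropolis–Hastings chain with proposal (1) and target $\pi_G$ has spectral gap at most $C\varepsilon^{m/2}$, where $C$ does not depend on $a$.*

*Proof.* Let $S$ be the $2r$-neighborhood of one such component, with $4r$ less than the distance between any two components. Both $S$ and $S^c$ have Gibbs mass at least $c$. The gap is therefore at most
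$$
C\int_S\int_{S^c}\min\{\pi_G(x)p_{a(x)}(x,y),\ \pi_G(y)p_{a(y)}(y,x)\}\,dy\,dx .
$$
If $|x-y|\le r$, then $F(y)\ge c$, so these pairs contribute at most $Ce^{-c/\varepsilon}/Z_G$. If $|x-y|>r$, then $p_t(x,y)\le C$ for every $t$. By (3), these pairs contribute at most $C(\int\sqrt{\pi_G})^2\le C\varepsilon^{m/2}$. ∎

For such a potential with $m\ge3$, at fixed accuracy and up to logarithms, the results compare as follows.

| Method | Law sampled | Steps |
|---|---|---|
| Variance (2), subexponential $\eta$ | $\propto\pi_G/\Delta F$ | at most $\eta^{-1}\varepsilon^{-m/2}$ |
| Rejection sampling from the uniform law | $\pi_G$ | $\varepsilon^{-m/2}$ |
| Metropolis correction, any variance | $\pi_G$ | relaxation time at least $\varepsilon^{-m/2}$ |
| Variance (11) | $\pi_G$ | at most $\varepsilon^{1-m/2}$ |
| Any accurate choice of variances in (1) | $\pi_G$ | at least $\varepsilon^{1-m/2}$ |

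These lower bounds do not apply to tempering or annealing methods, which can be faster; see [14, 15] for polynomial bounds on those methods.

## 5 Examples

Both potentials below have nondegenerate minima, and their only critical values are $0$ and $F_{\max}=1$. Theorem 4 therefore covers every $E_*\in[0,1)$.

### 5.1 Unequal wells in one dimension

Define $F$ by
$$
F(\phi(y))=\sin^2(2\pi y),\qquad\phi(y)=y+\frac{\sin2\pi y}{6\pi}.
$$
The minimizers are $0$ and $1/2$, and $F''(1/2)=4F''(0)$. Their limiting Gibbs weights are $(2/3,\,1/3)$. With any subexponential step size, the algorithm gives them the weights $(8/9,\,1/9)$.

For $E=\sin^2(2\pi s)$ with $0<s<1/4$, the set $\{F<E\}$ consists of two intervals centered at the minimizers. Their half-lengths are $r_\pm=s\pm(\sin2\pi s)/(6\pi)$, and $T_E$ equals $r_\pm^2/2$ at their centers. These values differ, so the bias remains for every $E_*<1$.

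### 5.2 A valley without a barrier in two dimensions

Define $F$ on $\mathbb T^2$ by
$$
F(\phi(x,y))=\sin^2(\pi y),\qquad\phi(x,y)=\Big(x,\ y+\frac{\cos2\pi x\,\sin2\pi y}{4\pi}\Big).
$$
The minimizers form the circle $y=0$, and $\pi_G$ converges to a law with positive density on this circle.

In the coordinates given by $\phi$, the Gibbs density is comparable to the product of a uniform density and a symmetric unimodal one. Its Poincaré constant is therefore bounded, and the overdamped Langevin dynamics has relaxation time $O(1/\varepsilon)$.

On the circle, $\Delta F=2\pi^2(1+\frac12\cos2\pi x)^{-2}$ is not constant. Neither is $T_E$, for any $E\in(0,1)$. Indeed, $\{F<E\}$ is a strip of nonconstant width that is symmetric in $y$. If $T_E(x,0)$ were a constant $c$, the harmonic function $T_E+y^2/2-c$ would vanish with its gradient on $y=0$. It would then vanish identically, and the width would be constant.

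### 5.3 The cost of a consistent step size

**Corollary 9.** *For either potential, suppose $\eta(\varepsilon)\in(0,1]$ and $N(\varepsilon)$ are such that the algorithm (1)–(2) satisfies $\sup_x\|K^N(x,\cdot)-\pi_G\|\to0$. Then*
$$
\eta\le e^{-(1-o(1))/\varepsilon},\qquad N\ge e^{(1-o(1))/\varepsilon}.
$$

*Proof.* Since $\rho=\rho K^N$, we have $\|\rho-\pi_G\|\to0$. By Theorem 4 and the computations above, $\varepsilon\log(1/\eta)$ has no limit point in $[0,1)$. This is the first claim.

Given $\gamma>0$, start at a minimizer. Choose a ball around it on which $F\le\gamma$ and whose Gibbs mass stays away from one. Steps from this ball last at most $\eta e^{\gamma/\varepsilon}$. If $N\eta e^{\gamma/\varepsilon}\to0$ along a subsequence, the Brownian path stays in the ball for all $N$ steps with probability tending to one. This contradicts the assumed accuracy. So $N\ge c\,\eta^{-1}e^{-\gamma/\varepsilon}$, and $\gamma$ is arbitrary. ∎

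## 6 Concluding remarks

At low temperature, the derivative-free algorithm behaves like its continuous-time limit with a restart at the energy where its steps cease to resolve the potential. The restart multiplies the Gibbs density by a torsion function, which reduces to $1/\Delta F$ for subexponential step sizes. Removing this factor by shrinking the step can cost exponentially many iterations. Changing the variance function removes it at a cost that is optimal, up to logarithms, among iterations of the same form when the minima are nondegenerate and $m\ge2$.

We have not treated positive critical values $E_*$, or degenerate minima when $E_*=0$. The corresponding questions also remain open for the tempered diffusions of [1], which retain a drift, and for the unadjusted version of the Ornstein–Uhlenbeck scheme of [9].

## Appendix A Estimates Near a Sublevel Set

We use the notation of Step 0 and put $k=d-m$. Recall that $|\nabla F|\le C\sqrt F$.

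At a point $z$ with $0\le\zeta(z)\le6\log L+1$, we have $F(z)=(1+o(1))E$. Hence $|\nabla F(z)|\asymp R$, by nondegeneracy in case (a) and by regularity in case (b). The Hessian is bounded, so there is $c_1>0$ such that, on $\mathcal B(z,2c_1R)$,
$$
E/2\le F\le2E,\qquad\partial_eF\ge cR,\quad\text{where } e=\nabla F(z)/|\nabla F(z)|.\tag{12}
$$

*Proof of (A1).* Since $\ell/\varepsilon=1/R$ and $\ell^2/\varepsilon=1/L$, Taylor's formula gives
$$
\zeta(z+\sqrt{2t}\,\xi)-\zeta(z)=\sqrt2\,s\,\frac{\nabla F(z)\cdot\xi}{R}+O\Big(\frac{s^2|\xi|^2}{L}\Big).\tag{13}
$$

*Proof of (A2).* Fix a large $C_1$ and then a small $c_2$. If $s\le c_2L$, the right side of (13) is at least $s$ on the event $\{e\cdot\xi\ge C_1,\ |\xi|\le2C_1\}$. This event has a fixed positive probability.

If $s>c_2L$, then $t>t_1:=c_2^2R^2$. By the semigroup property it suffices to show that $\mathbb P_x(B_{t_1}\in\Gamma)\ge c$ for all $x$. In case (b), $\Gamma$ contains a fixed ball and $R\asymp1$, so this holds. In case (a), (3) gives $|\Gamma^c\cap\mathcal B(x,bR)|\le Cb^kR^d$ for $b\ge1$. Since $k<d$, a large fixed $b$ makes $\Gamma$ fill half of this ball. The Gaussian lower bound then applies.

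*Proof of (A3).* In case (b), $[g]=\int g$ and $v\asymp R\asymp1$, so the claims follow from the heat kernel bounds.

In case (a), the first two bounds follow from (3). A ball containing the torus gives $\int g\le C[g]$. For $R^2\le t\le1$, summation over annuli gives
$$
P_tg\le Ct^{-d/2}\sum_{j\ge1}e^{-cj^2}[g]\,(j\sqrt t)^k\le C[g]\,t^{-m/2}.
$$
For $t\ge1$, we have $|P_tg-\int g|\le Ce^{-t}\int g$. In both ranges,
$$
\Big|P_tg-\int g\Big|\le C[g]t^{-m/2}\le C[g]v^{-1}R/\sqrt t .
$$

*Proof of (A4).* Consider a ball of radius $r\le c_1R$ that meets $S_j$. By (12), each line in the direction $e$ meets $S_j$ inside this ball in length at most $C\varepsilon/R=C\ell$. So the intersection has volume at most $C\ell r^{d-1}$.

Covering by balls of radius $\sqrt t$ gives $P_t\mathbf 1_{S_j}\le C\ell/\sqrt t$ for $t\le c_1^2R^2$. For larger $t$, the bound $C/L$ follows because $P_t$ contracts the supremum norm.

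The set $\{F\le2E\}$ has volume at most $Cv$, by (A3). By (12), a maximal $c_1R$-separated subset of $S_j$ therefore has at most $CvR^{-d}$ points. Hence $|S_j|\le Cv\ell/R=Cv/L$.

*Proof of (A5).* In both cases $Z_G\ge c\,\varepsilon^{m/2}=cvL^{-m/2}$. Thus
$$
\pi_G(F\ge\gamma E)\le Z_G^{-1}e^{-\gamma(L-1)}\int e^{-F/E}\le CL^{m/2}e^{-\gamma(L-1)}\to0 .
$$

In case (a), the function $(E-F)/\Delta F$ vanishes on $\partial\Omega$ and has Laplacian $-1+O(R)$ in $\Omega$. The maximum principle gives
$$
T_E=(1+O(R))\,\frac{E-F}{\Delta F}\quad\text{in }\Omega .
$$
Since $F/E\to0$ in $\pi_G$-probability, the claims follow.

In case (b), the flow of $\nabla F/|\nabla F|^2$, cut off away from the level $E_*$, gives diffeomorphisms from $\Omega$ onto $\{F<E_*\}$. They tend smoothly to the identity. The pullback of $T_{E_*}$ has Laplacian $-1+o(1)$, so the maximum principle gives $T_E\to T_{E_*}$ uniformly.

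*Proof of (A6).* From $T_E\le CR^2$ and the Markov property, $\mathbb P_y(\tau>t)\le2e^{-ct/R^2}$. Taking $t=sR$ shows that the path moves a distance $s$ before time $\tau$ with probability at most $Ce^{-cs/R}$. Consequently,
$$
G_\Omega\mathbf 1_{\mathcal B(x,r)}(y)\le CR^2e^{-c\operatorname{dist}(y,\mathcal B(x,r))/R}.
$$
For $r\ge R$, the symmetry of the Green function and $[\pi_G]\le C$ give
$$
\int_{\mathcal B(x,r)}u\le CR^2\sum_{j\ge1}e^{-cj}\,\pi_G(\mathcal B(x,jr))\le CR^2r^k .
$$
This proves $[u]\le CR^2$.

Let $z\in\partial\Omega$. By (12), $\pi_G\le e^{-L/2}/Z_G\le C/v$ on $\mathcal B(z,2c_1R)$. The function $u\ge0$ is continuous and vanishes outside $\Omega$, so $\Delta u\ge-C/v$ on this ball in the sense of distributions. The mean value inequality and $[u]\le CR^2$ give $u\le CR^2/v$ on $\mathcal B(z,c_1R)$.

Since $|\nabla F(z)|\ge cR$ and the Hessian is bounded, $\Omega$ has an exterior tangent ball at $z$ of radius $c_3R$, where we take $c_3\le c_1/3$. On the concentric annulus with radii $c_3R$ and $2c_3R$, take the radial function with Laplacian $-C/v$, inner boundary value $0$ and outer boundary value $CR^2/v$. It dominates $u$ by the maximum principle, and its gradient is at most $CR/v$. Hence
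$$
u(y)\le CRv^{-1}|y-z|\qquad\text{for }|y-z|\le c_3R .
$$
The same bound holds for every $z\notin\Omega$, because a segment from $z$ to a point of $\Omega$ crosses $\partial\Omega$.

For $z\notin\Omega$ and $t\le R^2$, the ball $\mathcal B(z,c_3R)$ therefore contributes at most $CRv^{-1}\sqrt t$ to $P_tu(z)$. Its complement contributes at most
$$
Ct^{-d/2}\sum_{j\ge1}e^{-cj^2R^2/t}R^2(jR)^k
\le\frac{CR^2}{v}\Big(\frac{R^2}{t}\Big)^{d/2}e^{-cR^2/t}
\le\frac{CR\sqrt t}{v}.\qquad∎
$$
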